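# Barrier function-based adaptive super-twisting control under rough perturbations: a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how irregular a perturbation can be before a barrier function-based Super-Twisting controller loses its predefined accuracy. The plant is a scalar integrator driven by a Lipschitz perturbation and by the generalised derivative of a $\gamma$-Hölder signal, both with unknown bounds. The two gains grow like the powers $-p$ and $-q$ of the distance to the barrier. Assume that the control coefficient is a positive constant, or that it varies between positive bounds and $q<2p+1$. Then the barrier is preserved for all such perturbations if and only if $\gamma>\max\{\frac1{p+1},1-\frac{2p}{q+1}\}$, and in that case the gains are bounded uniformly in time. In particular, the positive semidefinite barrier controller of Vié, Fridman, Galeazzi and Papageorgiou tolerates steps and, almost surely, white noise. A gain with infinitely many nested layers covers every $\gamma>0$ at once in continuous time. The single-barrier bounds persist under Euler sampling, provided that the period and the measurement noise are small enough for the given perturbation bounds and initial state.

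## I. INTRODUCTION

Super-Twisting Sliding Mode Control (STSMC) rejects Lipschitz perturbations with a continuous input [1]. Its tuning requires a bound on the perturbation rate, which is seldom available.

Barrier function (BF) adaptation removes this requirement by letting the gains diverge at the boundary of a predefined set. It was developed for first-order sliding modes with bounded perturbations in [2], and for STSMC with Lipschitz perturbations and an uncertain control coefficient in [3]. Higher-order versions appear in [4], either with bounded gains for Lipschitz perturbations or with possibly unbounded gains for locally bounded ones. Vié, Fridman, Galeazzi and Papageorgiou [5] proposed positive semidefinite BFs for the non-homogeneous STSMC, together with a multi-layer scheme later applied in [6]. Their main statement [5, Prop. 1] is the invariance of the barrier set in continuous time under Lipschitz perturbations. It gives no explicit bound on the gains and does not cover the step perturbations simulated there. Under sampling, no controller guarantees a predefined accuracy for all perturbation bounds, and admissible periods were derived for a first-order BF controller in [7].

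More is known about irregular inputs when there is no integral action. Di Nunno, Mishura and Yurchenko-Tytarenko [8] proved that a drift singular of order $p$ confines a scalar equation with $\gamma$-Hölder noise if $\gamma>1/(p+1)$. They also bounded the distance to the boundary on finite horizons. For $p=1$, collision at the critical exponent $1/2$ is familiar from the Loewner equation [9]. The role of the divergence rate under Brownian noise is discussed in [10].

In STSMC the integrator stores energy, which a perturbation can increase at each visit to the barrier. This resembles Fermi acceleration by a nonsmooth wall [11] and blow-up in Duffing equations with Hölder coefficients [12]. It leads to a second threshold that has no first-order counterpart. The contributions of this paper are:

- A necessary and sufficient condition on the Hölder exponent for invariance, for scalar plants and power-type BF gains. The control coefficient may vary when $q<2p+1$, which includes the barrier gains of [3] and [5]. When $q>2p+1$, a varying coefficient alone can destroy invariance.
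- Bounds on the gains above the threshold, uniform in time. For the gains of [5] they have optimal order and, at positive times, do not depend on the initial state. They persist under sufficiently fast and accurate sampling.
- A multi-layer gain that preserves the barrier in continuous time for every positive Hölder exponent, which no single power-type barrier can do.

Section II states the problem and Section III establishes the threshold. Section IV gives the multi-layer design and Section V treats sampling. Examples follow in Section VI and conclusions in Section VII.

## II. PROBLEM FORMULATION

Consider the perturbed integrator

$$
ds=b(t)\big(u+d(t)\big)\,dt+dw(t),\qquad s,u\in\mathbb R,\quad t\ge0, \tag{1}
$$

understood in integrated form. The coefficient $b$ is measurable with $0<b_-\le b\le b_+$. The signal $d$ is Lipschitz, and $\delta=\dot d$ satisfies $|\delta|\le\Delta$. The signal $w$ belongs to the class $\mathcal H(\gamma,K)$, $0<\gamma\le1$, defined by

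$$
|w(t)-w(t')|\le K|t-t'|^\gamma\quad\text{for }|t-t'|\le1 .
$$

The controller does not know $b_\pm$, $\Delta$ or $K$. The setting of [5] is $b\equiv1$, $w\equiv0$.

Write $\lfloor s\rceil^a=|s|^a\operatorname{sgn}(s)$ and fix $\alpha,\epsilon>0$. On the barrier set $|s|<\epsilon$ the controller is

$$
u=-f(s)+v,\quad \dot v=-g(s),\qquad f(s)=k_1(s)\lfloor s\rceil^\alpha,\quad g(s)=k_2(s)\lfloor s\rceil^0 . \tag{2}
$$

The gains $k_1,k_2\ge0$ are continuous, even and nondecreasing in $|s|$. With $\phi=v+d$ the closed loop is

$$
ds=b\big(\phi-f(s)\big)\,dt+dw,\qquad \dot\phi=-g(s)+\delta . \tag{3}
$$

With $\operatorname{sgn}(0)=[-1,1]$, this is a Filippov-type inclusion for $(s-w,\phi)$. Local solutions exist, and a maximal solution that stays in a compact subset of $(-\epsilon,\epsilon)\times\mathbb R$ is global. Uniqueness is not needed.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $f$, $g$, $\epsilon$, $b_\pm$ and $\gamma$. The notation $X\asymp Y$ means $cY\le X\le CY$.

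**Definition 1.** The gains have *order* $(p,q)$, with $p,q>0$, if $f$ and $g$ are $C^1$ on $[\epsilon/2,\epsilon)$ and satisfy there, with $x=\epsilon-s$,

$$
f\asymp x^{-p},\qquad f'\asymp x^{-p-1},\qquad g\asymp x^{-q},\qquad g'\asymp x^{-q-1}.
$$

The barrier gains of [3] have order $(\frac12,1)$. Those of [5] are

$$
k_1=k_{1,\alpha}(s)=\frac{|s|}{(\epsilon-|s|)^{\alpha+1}},\qquad k_2=k_1^2, \tag{4}
$$

and have order $(\alpha+1,2\alpha+2)$.

**Definition 2.** A solution *loses the barrier* if $\limsup_{t\uparrow t_f}|s(t)|=\epsilon$ for some finite $t_f$. Given $b_\pm$, the controller is *$\gamma$-safe* if no solution with $|s(0)|<\epsilon$ loses the barrier, for any $\Delta$, $K$ and any admissible $b,d,w$.

## III. BARRIER FUNCTION-BASED STSMC UNDER ROUGH PERTURBATIONS

This section characterises $\gamma$-safety and then treats initial conditions outside the barrier. For gains of order $(p,q)$, define

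$$
n=\max\Big\{p,\frac{q-1}2\Big\},\qquad \ell=\min\{p,q-p\},\qquad
\gamma_*=1-\frac p{n+1}=\max\Big\{\frac1{p+1},\,1-\frac{2p}{q+1}\Big\}.
$$

These numbers satisfy

$$
\ell\le p\le n,\qquad q\le2n+1,\qquad \ell+2n\le p+q,\qquad n+\ell>0 . \tag{5}
$$

The positive results assume that

$$
b_-=b_+\quad\text{or}\quad q<2p+1 . \tag{6}
$$

The usual tuning $k_2=k_1^2$ gives $q=2p$, so it always satisfies (6).

**Theorem 1.** *Let the gains have order $(p,q)$. Under (6), the controller (2) is $\gamma$-safe if and only if $\gamma>\gamma_*$. If $b_-<b_+$ and $q>2p+1$, it is not $\gamma$-safe for any $\gamma$.*

The theorem follows from Propositions 1 and 2. The only case left undecided is $q=2p+1$ with $b_-<b_+$ and $\gamma>\gamma_*$. Note that $\gamma_*\to1$ as $q\to\infty$ with $p$ fixed. A very steep integral gain therefore reduces robustness.

### A. Adaptation inside the barrier

Put $x=\epsilon-|s|$ and measure the state by

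$$
M=\max\{|\phi|,\;x^{-n}\}.
$$

Since $k_1\le CM^{p/n}$ and $k_2\le CM^{q/n}$, a bound on $M$ bounds both gains and keeps $s$ away from the barrier.

**Proposition 1.** *Let the gains have order $(p,q)$, assume (6), and let $\gamma>\gamma_*$. Define*

$$
B=1+\Delta^{\frac n{n+\ell}}+K^{\frac n{(n+1)(\gamma-\gamma_*)}} .
$$

*Every maximal solution of (3) with $|s(0)|<\epsilon$ is global and satisfies*

$$
\sup_{t\ge0}M(t)\le C\max\{M(0),B\},\qquad \limsup_{t\to\infty}M(t)\le CB . \tag{7}
$$

*If $q>p$, then for every initial state in the barrier set,*

$$
M(t)\le C\big(B+t^{-n/\ell}\big),\qquad t>0 . \tag{8}
$$

The variable $s$ need not be differentiable, so a Lyapunov function cannot be differentiated along it. The proof instead smooths $w$ on a time scale matched to each level of $M$. For use in Section V, the controller may act on a measurable signal $y$ in place of $s$, and with a measurable input error $\nu$:

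$$
ds=b\big(\phi-f(y)+\nu\big)\,dt+dw,\qquad \dot\phi=-g(y)+\delta . \tag{9}
$$

**Lemma 1.** *Assume (6). There are constants $\Lambda>1$, $\eta\in(0,1)$, $R_0\ge2$ and $c_0,C_0>0$, depending only on the controller and $b_\pm$, with the following property. For $R\ge R_0$, set*

$$
\xi=R^{-1/n},\qquad h=\xi^{n+1},\qquad D=\eta\,\xi^{-p},
$$

*and suppose that*

$$
3Kh^\gamma\le Dh,\qquad \Delta\le c_0\,\xi^{-n-\ell}. \tag{10}
$$

*Let a solution of (9) satisfy, on $[t_1,t_2]$,*

$$
R/2\le M\le\Lambda R,\qquad |y-s|\le Dh,\qquad |\nu|\le D .
$$

*Then $t_2-t_1\le C_0\xi^\ell$. Moreover, $M(t_1)\le R$ implies $M(t_2)<\Lambda R$.*

*Proof.* **Step 1: energy.** Let $\chi$ be smooth, even and nondecreasing in $|s|$, with $\chi=0$ for $|s|\le2\epsilon/3$ and $\chi=1$ for $|s|\ge3\epsilon/4$. The functions $\bar f=\chi f$ and $\bar g=\chi g$ are odd, nondecreasing and $C^1$, and they differ from $f$ and $g$ by bounded functions. Set $G(z)=\int_0^z\bar g$ and

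$$
E(z,\phi)=\tfrac12\phi^2+\tfrac12\big(\phi-\bar f(z)\big)^2+\tfrac2{b_+}G(z).
$$

This is the analogue of the Moreno–Osorio function [13].

One has $\phi^2+(\phi-\bar f)^2\asymp\phi^2+\bar f^2$ and $1+\bar f^2+G\asymp(\epsilon-|z|)^{-2n}$. In the second relation, the upper bound follows from (5). The lower bound comes from $\bar f^2$ if $n=p$, and from $G$ otherwise. Hence there is $A\ge1$ such that, with $M$ evaluated at $(s,\phi)$,

$$
A^{-1}M^2\le1+E(z,\phi)\le AM^2\qquad\text{whenever }|z-s|\le x/2 . \tag{11}
$$

Fix $\Lambda=A+1$. In the rest of the proof, $c$ and $C$ do not depend on $\eta$ or $R$. The constant $\eta$ is chosen small first, and $R_0$ is then chosen large.

Let $\varrho=1-b_-/b_+$. By (6), $\varrho>0$ implies $q<2p+1$ and $n=p$. Thus $R_0$ can be taken so large that

$$
D\ge1,\qquad \varrho\,\xi^{2p+1-q}\le\eta . \tag{12}
$$

**Step 2: smoothing.** On $[t_1,t_2]$ one has $x\ge\Lambda^{-1/n}\xi$. For small $\eta$ it follows that

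$$
x^{-p}\le CR,\qquad h\le Cx/R,\qquad D\le\eta R,\qquad Dh\le\eta\xi\le x/2 .
$$

Define $\bar w(t)=h^{-1}\int_t^{t+h}w$. By (10), $|w-\bar w|\le Dh$ and $|\dot{\bar w}|\le D$. The variable $z=s-w+\bar w$ is absolutely continuous, and both $y$ and $z$ lie within $Dh\le x/2$ of $s$. The mean value theorem gives

$$
|\bar f(z)-\bar f(y)|\le Cx^{-p-1}Dh\le CD,\qquad |\bar g(z)-\bar g(y)|\le CDx^{-q}/R .
$$

From now on, $\bar f$, $\bar f'$ and $\bar g$ are evaluated at $z$. With $\psi=\phi-\bar f$, system (9) becomes

$$
\dot z=b(\psi+e_1),\qquad \dot\phi=-\bar g+e_2 .
$$

Here, for a constant $C_1$ independent of $\eta$ and $R$,

$$
|e_1|\le\lambda:=C_1D,\qquad |e_2|\le C\big(Dx^{-q}/R+\Delta+1\big),\qquad |\phi|+|\psi|\le CR .
$$

**Step 3: Lyapunov function.** Introduce the dead zone $\sigma=\operatorname{sgn}(\psi)\max\{|\psi|-\lambda,0\}$ and the weight $\kappa=\eta\xi^{-\ell}\le D$. Define

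$$
V=\tfrac12\phi^2+\tfrac12\sigma^2+\tfrac2{b_+}G(z)-\kappa z\phi .
$$

Since $|V-E|\le\lambda|\psi|+\kappa\epsilon|\phi|\le C\eta R^2$, a small $\eta$ ensures that

$$
|V-1-E|\le R^2 . \tag{13}
$$

The function $\sigma^2/2$ is $C^1$ in $\psi$, with derivative $\sigma$. Almost everywhere, therefore,

$$
\begin{aligned}
\dot V={}&\bar g\Big[-\phi-\sigma+\tfrac{2b}{b_+}(\psi+e_1)+\kappa z\Big]+(\phi+\sigma-\kappa z)e_2\\
&-b\bar f'\sigma(\psi+e_1)-\kappa b\,\phi(\psi+e_1).
\end{aligned}
$$

The square bracket equals

$$
-\bar f+(\psi-\sigma)+2e_1-2(1-b/b_+)(\psi+e_1)+\kappa z,
$$

which differs from $-\bar f$ by at most $C(D+\varrho|\sigma|)$. Also $\sigma(\psi+e_1)\ge\sigma^2$, because $|e_1|\le\lambda$. Consequently,

$$
\dot V\le-\bar f\bar g-b_-\bar f'\sigma^2-\kappa b\,\phi(\psi+e_1)+Q+CR(\Delta+1),\qquad Q=Cx^{-q}(D+\varrho|\sigma|). \tag{14}
$$

Fix $L$, independent of $\eta$ and $R$, so that $x\ge L\xi$ implies $x^{-n}<R/2$ and $|\bar f|\le R/8$. Take $\eta$ and $R_0$ so that $\lambda\le R/8$ and $L\xi\le\epsilon/8$. Note that $x\le\epsilon/8$ implies $|z|>3\epsilon/4$, and hence

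$$
\bar f'\ge cx^{-p-1},\qquad \bar f\bar g\ge cx^{-p-q}.
$$

**Step 4: the region $x\ge L\xi$.** Here $M\ge R/2$ forces $|\phi|\ge R/2$. Thus $|\sigma|\ge R/4$ and $\phi(\psi+e_1)\ge R^2/8$.

If $x>\epsilon/8$, then $Q\le CR$. If $x\le\epsilon/8$, then (5) and (12) give

$$
x^{p+1}Q\le C\max\{1,\xi^{p+1-q}\}\,(\eta\xi^{-p}+\varrho R)\le C(R+\eta R^2),
$$

so that $Q\le b_-\bar f'\sigma^2$ for small $\eta$ and large $R_0$. In both cases (14) yields

$$
\dot V\le-c\kappa R^2+CR(\Delta+1). \tag{15}
$$

**Step 5: the region $x<L\xi$.** Here $x\asymp\xi$. Young's inequality and (12) give

$$
Q\le C\eta\xi^{-p-q}+b_-\bar f'\sigma^2+C\varrho^2\xi^{p+1-2q}\le b_-\bar f'\sigma^2+C\eta\xi^{-p-q}.
$$

By (5), $\kappa R^2\le\eta\xi^{-p-q}$. The third term in (14) is therefore at most $C\eta\xi^{-p-q}$. Since $\bar f\bar g\ge c\xi^{-p-q}$, inequality (15) holds in this region too, for small $\eta$.

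**Step 6: conclusion.** One has $\kappa R=\eta\xi^{-n-\ell}$ and $n+\ell>0$. For small $c_0$ and large $R_0$, (10) and (15) give $\dot V\le-c\kappa R^2$. By (11) and (13), $|V|\le CR^2$. Hence $t_2-t_1\le C/\kappa=C_0\xi^\ell$.

If $M(t_1)\le R$ and $M(t_2)=\Lambda R$, the same two inequalities give

$$
V(t_2)\ge(\Lambda^2/A-1)R^2>(A+1)R^2\ge V(t_1).
$$

This contradicts the decrease of $V$. ∎

*Proof of Proposition 1.* Apply Lemma 1 with $y=s$ and $\nu=0$. The first condition in (10) reads $3K\le\eta\xi^{-(n+1)(\gamma-\gamma_*)}$. Thus (10) holds for all $R\ge R_*:=C_*B$, where $C_*\ge R_0$ is a suitable constant. Put $\bar R=\max\{M(0),R_*\}$.

Let $R\in[R_*,\bar R]$ and $M(t_0)\le R$. Then $M<\Lambda R$ at all later times. Otherwise, let $t_2>t_0$ be the first time with $M=\Lambda R$, and let $t_1$ be the last earlier time with $M=R$. The lemma fails on $[t_1,t_2]$, a contradiction. The choice $R=\bar R$, $t_0=0$ proves global existence and the first bound in (7).

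The time estimate in the lemma also shows that $M\le R/2$ at some instant of $[t_0,t_0+C_0R^{-\ell/n}]$. Given $R\in[R_*,\bar R]$, apply this successively at all the levels $2^{-i}\bar R\ge R$, $i=0,1,\dots$. After a finite time $M\le R$, and from then on $M<\Lambda R$. Taking $R=R_*$ completes (7).

If $q>p$, then $\ell>0$. The time just used is a geometric sum, at most $C_2R^{-\ell/n}$ with $C_2$ independent of $\bar R$. Hence $M(t)<\Lambda R$ for $t\ge C_2R^{-\ell/n}$. This also holds trivially for $R>\bar R$. The choice $R=\max\{R_*,(C_2/t)^{n/\ell}\}$ gives (8). ∎

### B. Loss of the barrier

For $q\le2p+1$, a perturbation of critical regularity can push $s$ directly to the barrier. For $q>2p+1$, it can feed an oscillation whose energy diverges in finite time.

**Proposition 2.** *Let the gains have order $(p,q)$ and let $\delta\equiv0$.*

*(i) Let $b$ be constant and $\gamma\le\gamma_*$. For every initial state with $|s(0)|<\epsilon$, there are $K$ and $w\in\mathcal H(\gamma,K)$ for which a solution of (3) loses the barrier.*

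*(ii) Let $b_-<b_+$, $q>2p+1$ and $w\equiv0$. For $s(0)=0$ and every sufficiently large $\phi(0)$, there is a coefficient $b(t)\in\{b_-,b_+\}$ for which a solution loses the barrier.*

*Proof.* In (i) it suffices to take $\gamma=\gamma_*$, and constants may depend on the initial state. Any locally Lipschitz path $s$ in the barrier set solves (3) for the signals defined by

$$
\dot\phi=-g(s),\qquad \dot w=\dot s-b\big(\phi-f(s)\big), \tag{16}
$$

with the selection $g(0)=0$. This $w$ is locally Lipschitz.

**Part (i), case $q\le2p+1$.** Here $\gamma=1/(p+1)$. On $[0,1)$ take

$$
s(t)=\epsilon-\big(\epsilon-s(0)\big)(1-t)^\gamma .
$$

Since $p\gamma=1-\gamma$ and $q\gamma\le2-\gamma$,

$$
|\dot s|+|f(s)|\le C(1-t)^{\gamma-1},\qquad |g(s)|\le C(1-t)^{\gamma-2}.
$$

It follows from (16) that

$$
|\phi(t)|+|\dot w(t)|\le C(1-t)^{\gamma_*-1}. \tag{17}
$$

Continued by its limit for $t\ge1$, the signal $w$ belongs to some $\mathcal H(\gamma,K)$, while $s(t)\to\epsilon$ as $t\to1$.

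**Part (i), case $q>2p+1$.** Here $\gamma=1-2p/(q+1)$. The potential $U(s)=\int_0^sg$ diverges at the barrier because $q>1$. Monotonicity of $g$ gives $g\ge U/\epsilon$ for $s>0$.

*A conservative arc.* Consider $\dot s=b\omega$, $\dot\omega=-g(s)$, started at $(0,P)$ with $P$ large. The energy $b\omega^2/2+U(s)$ is conserved. The solution turns at an instant $t_*$, with $s(t_*)>\epsilon/2$, and returns to $(0,-P)$ after a total time $\tau(P)$.

The two portions with $|\omega|\ge P/2$ together last at most $4\epsilon/(bP)$. On the remaining portion, $g\ge U/\epsilon\ge3bP^2/(8\epsilon)$. The speed never exceeds $bP$. Therefore

$$
\frac{\epsilon}{bP}\le\tau(P)\le\frac CP\le1 . \tag{18}
$$

Along the arc $\ddot x=bg(s)$ and $\dot x(t_*)=0$, and $g(s)$ does not increase as $|t-t_*|$ grows. Hence $x(t)\ge\frac b2g(s(t))(t-t_*)^2$. Where $x\le\epsilon/2$, this gives $x^{q+1}\ge c(t-t_*)^2$, and thus $f(s)\le C|t-t_*|^{\gamma-1}$. The last bound also holds where $x>\epsilon/2$, since $\tau\le1$. For every time interval $I$ within the arc, it follows that

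$$
\int_If(s)\,dt\le C|I|^\gamma, \tag{19}
$$

with $C$ independent of $P$.

Let $J(P)$ be this integral over the whole arc. Both $\tau$ and $J$ are continuous in $P$. Indeed, they are given by nonsingular quadratures on $s\le\epsilon/2$, and the vector field is $C^1$ on $s\ge\epsilon/2$.

*One excursion.* Start (3) at $(0,\Phi)$ with $\Phi$ large, and let $0<a\le\Phi$. Let $(s,\phi+a)$ follow the arc with $P=\Phi+a$. By (16), this corresponds to $\dot w=b(f(s)+a)$. The excursion ends at $(0,-\Phi-2a)$, and $w$ increases monotonically by

$$
\Omega(a)=b\big(J(\Phi+a)+a\,\tau(\Phi+a)\big).
$$

By (18) and (19), $\Omega(\Phi^{1-\gamma})\le A_1\Phi^{-\gamma}$ with $A_1$ independent of $\Phi$. Also $\Omega(a)\ge\epsilon a/(2\Phi)$. Put $A_2=\max\{1,4A_1/\epsilon\}$ and assume $\Phi^\gamma\ge A_2$. Then $\Omega(A_2\Phi^{1-\gamma})\ge2A_1\Phi^{-\gamma}$. The intermediate value theorem provides $a\in[\Phi^{1-\gamma},A_2\Phi^{1-\gamma}]$ with

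$$
\Omega(a)=A_1\Phi^{-\gamma}+A_1(\Phi+2a)^{-\gamma}. \tag{20}
$$

*Concatenation.* Repeat the excursion with alternating signs. At the successive zeros $t_k$ of $s$, the values $\Phi_k=|\phi(t_k)|$ satisfy

$$
\Phi_k+2\Phi_k^{1-\gamma}\le\Phi_{k+1}=\Phi_k+2a_k\le3\Phi_k .
$$

Thus $\Phi_{k+1}^\gamma-\Phi_k^\gamma\ge c$, and so $\Phi_k\ge ck^{1/\gamma}$. The durations $\tau_k\asymp1/\Phi_k$ are summable because $\gamma<1$. Hence $t_k\uparrow t_f<\infty$. The energies diverge, so the turning points tend to $\pm\epsilon$ and the barrier is lost.

*Regularity of $w$.* Fix the additive constant by $w(t_0)=-A_1\Phi_0^{-\gamma}$. Then (20) gives $w(t_k)=(-1)^{k+1}A_1\Phi_k^{-\gamma}$. Set $w=0$ from $t_f$ on, so that $|w|\le A_1\Phi_k^{-\gamma}$ on $[t_k,\infty)$.

On a single excursion, $w$ is $\gamma$-Hölder with a uniform constant, by (19) and $a_k\tau_k^{1-\gamma}\le C$. The same then holds on two adjacent excursions. If $t\in[t_k,t_{k+1}]$ and $t'\ge t_{k+2}$, then $t'-t\ge c/\Phi_k$, and so

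$$
|w(t')-w(t)|\le2A_1\Phi_k^{-\gamma}\le C(t'-t)^\gamma .
$$

Finally, any initial state can be steered to some $(0,\Phi_0)$ with $\Phi_0$ large. Move $s$ linearly to $-\epsilon/2$, hold it there while $\phi$ grows, and move it linearly to zero. By (16), this needs only a Lipschitz initial piece of $w$.

**Part (ii).** Start at $(0,\Phi)$. Use $b=b_+$ until $\phi=0$, and then $b=b_-$ until $s=0$. The energy $W=b\phi^2/2+U(s)$ is continuous at the switch and satisfies $\dot W=-bfg=bf\dot\phi\le0$. With $\mu=\sqrt{b_+/b_-}>1$, this gives

$$
|\phi|\le\mu\Phi,\qquad U\le b_+\Phi^2/2,\qquad f(s)\le C\Phi^{2p/(q-1)}=o(\Phi)\quad(\Phi\to\infty).
$$

Since $\phi$ is monotone during the excursion, $W$ decreases by only $o(\Phi^2)$.

Let $\Phi$ be large. Where $|\phi|\ge\Phi/2$, the velocity $\dot s$ has the sign of $\phi$ and modulus at least $b_-\Phi/4$. Where $|\phi|\le\Phi/2$, one has $g\ge U/\epsilon\ge b_+\Phi^2/(4\epsilon)$. The excursion therefore ends within time $C/\Phi$, at a point $(0,-\Phi')$ with

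$$
\Phi'=(\mu-o(1))\Phi\ge\tfrac{1+\mu}2\,\Phi .
$$

Repetition with alternating signs gives diverging energies and summable durations. ∎

**Remark 1 (the bound has optimal order).** Let $q\le2p$ and $\gamma>\gamma_*$. Among solutions starting at the origin, the worst-case value of $\sup_tM$ is then $\asymp B$. The upper bound is (7). For the lower bound, $M\ge\epsilon^{-p}$ always holds, and the other two terms of $B$ are obtained as follows.

- Take $w=0$ and $\delta=\Delta$. Boundedness of $\phi$ forces $\sup_tg(s)\ge\Delta$. Hence $\sup_tM\ge c\Delta^{p/q}$, and $p/q=n/(n+\ell)$.
- Freeze the signal $w$ of (17) at time $1-r$. Its increments over a length $l$ are at most $C\min\{l^{\gamma_*},lr^{\gamma_*-1}\}\le Cr^{\gamma_*-\gamma}l^\gamma$. For large $K$, choose $r$ with $K=Cr^{\gamma_*-\gamma}$. Then $M(1-r)\ge cr^{-p\gamma_*}\ge cK^{p/((p+1)(\gamma-\gamma_*))}$.

For $q\le 2p+1$, the exponent of $K$ agrees with the first-order, finite-horizon estimate in [8, Thm. 2.6].

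### C. Adaptation outside the barrier

The reaching law in [5, Prop. 2] uses $\dot s$, which need not exist for (1). It can be replaced by a shrinking barrier, as in funnel control [14].

**Proposition 3.** *Let the gains have order $(p,q)$ with $q<2p+1$, and let $\gamma>\gamma_*$. Let $\rho:[0,\infty)\to[1,\bar\rho]$ be Lipschitz, with $|s(0)|<\epsilon\rho(0)$. Under the control $u=-f(s/\rho)+v$, $\dot v=-g(s/\rho)$, every maximal solution of (1) is global, the gains are bounded, and $|s(t)|<\epsilon\rho(t)$ for all $t$.*

*Proof.* The variable $\tilde s=s/\rho$ solves (3) with coefficient $b/\rho\in[b_-/\bar\rho,b_+]$ and a new signal $\tilde w$. Integration by parts gives

$$
\tilde w(t')-\tilde w(t)=\frac{w(t')-w(t)}{\rho(t')}+\int_t^{t'}\Big(\frac{w(r)-w(t)}{\rho(r)^2}-\frac{\tilde s(r)}{\rho(r)}\Big)\dot\rho(r)\,dr .
$$

On the interval of existence $|\tilde s|<\epsilon$. Thus $\tilde w\in\mathcal H\big(\gamma,K+(K+\epsilon)\|\dot\rho\|_\infty\big)$, after continuation by its limit if that interval is bounded. Proposition 1 applies. ∎

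Choosing $\rho=1$ on $[t_c,\infty)$ gives $|s|<\epsilon$ from any prescribed time $t_c>0$ on.

## IV. MULTI-LAYERED BARRIER FUNCTION DESIGN

By Proposition 2, every power-type barrier fails for some positive Hölder exponent. When the exponent is unknown, nested layers remove this limitation.

### A. Basic concept and mechanism

In [5], each layer has its own pole. In continuous time, such a pole cannot be crossed inwards. To see this, take (4) with $w=0$, and suppose that $x(t_0)=0$ and $x>0$ just after $t_0$. Then $\dot x\le Cx^{-p}$ near $t_0$, so that $g\ge c(t-t_0)^{-2p/(p+1)}$ in modulus. This is not integrable, since $p=\alpha+1>1$. Hence $v$ cannot be absolutely continuous.

The layers below therefore share a single pole at $\epsilon$. Each one adds a steeper term that vanishes on the layers inside it.

### B. Multi-layered barrier function algorithm

For thresholds $0<\epsilon_1<\epsilon_2<\dots$ increasing to $\epsilon$, define

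$$
k_1(s)=k_{1,\alpha}(s)+\sum_{i\ge1}\frac{\max\{|s|-\epsilon_i,0\}^2}{(\epsilon-|s|)^{\alpha+1+i}},\qquad k_2=k_1^2 . \tag{21}
$$

The sum is locally finite on the barrier set, and (21) coincides with (4) on $|s|\le\epsilon_1$. Let $\mathcal D_j$ be the class of data satisfying

$$
|s(0)|\le\epsilon_j,\qquad |\phi(0)|\le j,\qquad \Delta\le j,\qquad 1/j\le b\le j,\qquad w\in\mathcal H(1/j,j).
$$

All data of Section II with $|s(0)|<\epsilon$ belong to some $\mathcal D_j$, whatever the exponent $\gamma>0$.

**Proposition 4.** *Given $\alpha$, $\epsilon$ and $\epsilon_1$, the remaining thresholds can be chosen so that the following holds under (21). For every $j$ and all data in $\mathcal D_j$, maximal solutions are global, $\phi$ and the gains are bounded, and $|s(t)|<\epsilon_{j+1}$ for all $t$. In particular, this one controller is $\gamma$-safe for all $\gamma\in(0,1]$ and all $b_\pm$.*

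*On the other hand, for every controller of the form (2), some absolutely continuous $w$ makes a solution lose the barrier.*

*Proof.* Suppose that $\epsilon_1,\dots,\epsilon_j$ have been chosen, and truncate the sum in (21) at $i=j$. The truncated gains have order $(p_j,2p_j)$ with $p_j=\alpha+1+j$. They satisfy (6), and their threshold is $1/(p_j+1)<1/j$.

By (7), their solutions with data in $\mathcal D_j$ all stay in one compact subset of $(-\epsilon,\epsilon)\times\mathbb R$. Choose $\epsilon_{j+1}\in[\frac{\epsilon_j+\epsilon}2,\epsilon)$ so that $|s|<\epsilon_{j+1}$ on that set.

The full and truncated gains agree on $|s|\le\epsilon_{j+1}$. A solution of the full loop therefore solves the truncated loop up to the first time at which $|s|=\epsilon_{j+1}$. For data in $\mathcal D_j$ there is no such time, which proves the first claim.

For the second claim, let $b$ be constant and $\delta=0$. Let $s$ increase piecewise linearly through the points $\epsilon(1-2^{-i})$, $i\ge0$. Traverse the $i$-th segment so quickly that the integral of $1+f(s)+g(s)$ over it is at most $2^{-i}$. Then $s$ reaches $\epsilon$ in finite time. In (16), $\phi$ is bounded and $\dot w$ is integrable. ∎

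## V. SAMPLED-DATA IMPLEMENTATION

Let $t_k=kT$, and let the measurements be $y_k=s(t_k)+\zeta_k$ with $|\zeta_k|\le\zeta$. The Euler implementation of (2) is

$$
u(t)=v_k-f(y_k)\ \text{ on }[t_k,t_{k+1}),\qquad v_{k+1}=v_k-Tg(y_k). \tag{22}
$$

Define $v$ by linear interpolation of the $v_k$, and define $\phi$ and $M$ as before.

**Proposition 5.** *Under the assumptions of Proposition 1, let $\bar R=\max\{M(0),C_*B\}$ be as in its proof. There is a constant $\theta>0$, depending only on the controller, $b_\pm$ and $\gamma$, with the following property. If*

$$
T\le\theta\bar R^{-(2n+1-p)/n},\qquad \zeta\le\theta\bar R^{-(n+1-p)/n}, \tag{23}
$$

*then $|y_k|<\epsilon$ for all $k$, and the conclusions of Proposition 1 hold for (1), (22), including between samples.*

*Proof.* The loop has the form (9), with $y=y_k$ and $\nu=(t-t_k)g(y_k)$ on $[t_k,t_{k+1})$. Let $\bar\xi,\bar h,\bar D$ be the quantities of Lemma 1 at level $\bar R$. For small $\theta$, (23) gives $T\le\bar h$ and $\zeta\le\bar D\bar h/3$.

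Consider an initial time interval on which $M\le\Lambda\bar R$. Its samples satisfy $\epsilon-|y_k|\ge x(t_k)/2\ge c\bar\xi$. Using $q\le2n+1$, one obtains $|f(y_k)|+T|g(y_k)|\le C\bar R$. For small $\theta$, (10) and (23) then give

$$
|y-s|\le\zeta+KT^\gamma+C\bar RT\le\bar D\bar h .
$$

Now take any level $R\in[R_*,\bar R]$. Since $\xi\ge\bar\xi$, one has $Dh\ge\bar D\bar h\ge|y-s|$. Whenever $M\le\Lambda R$, it follows that $\epsilon-|y|\ge x/2\ge c\xi$, and hence, for small $\theta$,

$$
|\nu|\le CT\xi^{-q}\le C\theta\,\xi^{2n+1-p-q}\le C\theta\,\xi^{-p}\le D .
$$

Lemma 1 thus applies on this interval at every level in $[R_*,\bar R]$. At level $\bar R$, it shows that $M$ never reaches $\Lambda\bar R$, so the estimates above hold for all time. The proof of Proposition 1 uses only these levels and carries over unchanged. ∎

For $q\le2p+1$, neither exponent in (23) can be improved. Take $w=0$, $\delta=0$ and $\phi(0)=2f(s(0))=R$ with $R$ large. Then $\bar R\asymp R$ and $x(0)\asymp R^{-1/p}$. Without noise, the first step moves $s$ outwards by at least $b_-TR/2$, which crosses the barrier if $T\ge CR^{-(p+1)/p}$. A measurement error of size $CR^{-1/p}$ already places $y_0$ outside the barrier.

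## VI. EXAMPLES

The examples are analytical and concern the gains (4). By Theorem 1, these gains are $\gamma$-safe exactly when $\gamma>1/(\alpha+2)$. In that range, (8) becomes

$$
k_1(s(t))+|\phi(t)|\le C\Big(1+\frac1t+\sqrt\Delta+K^{\frac{\alpha+1}{(\alpha+2)\gamma-1}}\Big),\qquad t>0, \tag{24}
$$

for every initial state in the barrier set.

### A. Sequence of steps

Let the perturbation contain, besides its Lipschitz part, a measurable term $d_1$ with $|d_1|\le\bar d$. Then $w=\int bd_1\,dt$ belongs to $\mathcal H(1,b_+\bar d)$, and the last term in (24) is linear in $\bar d$. This covers the square pulses of [5], with no restriction on the switching frequency. By (23), a sampling period

$$
T\le c\,\big(M(0)+1+\sqrt\Delta+\bar d\big)^{-\frac{\alpha+2}{\alpha+1}}
$$

is sufficient with exact measurements.

### B. White noise

Let $w$ be a Brownian motion and choose $\gamma\in(\frac1{\alpha+2},\frac12)$, which is possible for every $\alpha>0$. Almost every path is $\gamma$-Hölder on bounded intervals. Freeze $w$ after each integer time and apply Proposition 1. This shows that, almost surely, the continuous-time loop never loses the barrier.

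For $t\ge1$, apply (24) on the window $[t-1,t]$, with $K$ equal to the Hölder constant of $w$ on that window. The law of this constant does not depend on $t$, and all its moments are finite [8, Ex. 1.2]. Hence

$$
\sup_{t\ge1}\mathbb E\big[k_1(s(t))^r\big]<\infty\qquad\text{for every }r>0 .
$$

By comparison, the barrier gains of [3] have threshold $2/3$, which exceeds the regularity of Brownian paths.

## VII. CONCLUSIONS AND FUTURE WORKS

For scalar plants and power-type gains satisfying (6), the Hölder regularity needed by barrier function-based STSMC has been determined exactly. Above the threshold the gains are uniformly bounded, also under sufficiently fast and accurate sampling. At or below it, a perturbation can force the state to the barrier, either directly or through a growing oscillation. Nested layers of increasing order cover all positive exponents with one continuous-time controller.

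The case $q=2p+1$ with a varying control coefficient remains open. Other questions for future work are the admissible size of $K$ at $\gamma=\gamma_*$, explicit values for the thresholds in Proposition 4, and multivariable plants.
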